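# Möbius Functions and Min-Max Theorems for Dual Greedy Polyhedra on Arbitrary Posets

Claude

*Autonomous unpublished manuscript*

## Abstract

A *fork* of a finite poset is a set of at least two elements that is the set of covers of some element. Rooted forests are the posets without forks. We extend the min-max theorem for two dual greedy polyhedra from rooted forests to all finite posets, for K-submodular functions and nonnegative integer weights. With $k$ forks, the integral dual optimum is within $3kM$ of the linear programming value. For integer-valued functions, the integral primal optimum is within $14kh$ of it. Here $M$ is the range of the functions and $h$ is at most the largest weight of a chain. Both errors are best possible up to constant factors. The case $k=0$ corrects a formula of Ando.

For integer-valued functions we also prove an exact min-max theorem for the integral optimum. It uses at most $2^m$ pairs of chains, where $m$ counts the elements whose up-sets are not chains. For every poset with $m\ge1$, after adding linearly many isolated elements, some instance needs $2^{m-o(m)}$ function values to certify its optimum.

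## 1. Introduction

Let $P=(V,\preceq)$ be a poset with $n\ge1$ elements, and let $\mathcal A(P)$ be its set of antichains. Write $\mathrm{id}(A)$ for the ideal generated by $A$, $\max(I)$ for the set of maximal elements of $I$, and $\chi_X$ for the characteristic vector of $X$. For antichains $A,B$ put

$$A\vee B=\max(\mathrm{id}(A)\cup\mathrm{id}(B)),\qquad A\wedge B=\max(\mathrm{id}(A)\cap\mathrm{id}(B)),$$

and $A\sqcap B=(A\wedge B)\cap(A\cup B)$. All functions on antichains are assumed to vanish at $\emptyset$. Such a function $f$ is *K-submodular* if

$$f(A)+f(B)\ge f(A\vee B)+f(A\sqcap B)\qquad(A,B\in\mathcal A(P)).\tag{1.1}$$

Its *dual greedy polyhedron* is

$$\mathrm Q(f)=\{x\in\mathbb R^V\mid x(A)\le f(A)\ (A\in\mathcal A(P))\},\tag{1.2}$$

where $x(A)=\sum_{v\in A}x(v)$. Let $\mathrm{cov}(v)$ be the set of upper covers of $v$. If $|\mathrm{cov}(v)|\le1$ for all $v$, then $P$ is a *rooted forest*. In that case $\sqcap=\wedge$, and (1.1) is ordinary submodularity on the lattice of antichains.

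Faigle and Kern [9] introduced these polyhedra. Krüger [16] showed that (1.1) is exactly the condition under which their dual greedy algorithm works on a general poset; see also Ando [2]. Fujishige [11] related a subclass to submodular flows, and Kashiwabara and Okamoto [15] extended the algorithm to convex geometries. These results concern a single polyhedron.

Now take two K-submodular functions $f_1,f_2$ and a vector $c\in\mathbb Z_+^V$. A *weighting* $\lambda$ assigns nonnegative numbers to the nonempty antichains. Its *load* is $\ell(\lambda)=\sum_A\lambda(A)\chi_A$, and its *cost* is $f(\lambda)=\sum_A\lambda(A)f(A)$. Linear programming duality gives

$$\begin{aligned}\nu^*&=\max\{c\cdot x\mid x\in\mathrm Q(f_1)\cap\mathrm Q(f_2)\}\\&=\min\{f_1(\lambda_1)+f_2(\lambda_2)\mid \ell(\lambda_1)+\ell(\lambda_2)=c\}.\end{aligned}\tag{1.3}$$

Let $\nu$ be the maximum over integral $x$, and $\tau$ the minimum over integral weightings.

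For rooted forests, Faigle and Kern [10] proved $\tau=\nu^*$, extending Edmonds' intersection theorem [8]. Ando [1] showed that the Möbius function of a rooted forest sends ideals to antichains. He used this to reprove their theorem, and he stated an explicit min-max formula for $c=\mathbf 1$. That formula needs a correction (Remark 3.4).

We ask what the min-max theorem becomes on an arbitrary poset. Call $U$ a *fork* if $|U|\ge2$ and $U=\mathrm{cov}(v)$ for some $v$. Many elements may share one fork. We use four parameters:

- $k$ is the number of distinct forks.
- $m$ is the number of elements $v$ whose up-set $\{u\mid u\succeq v\}$ is not a chain.
- $M=\max_{i=1,2}(\max f_i-\min f_i)$.
- $h$ is the largest $c$-weight of a chain $v_1\prec\dots\prec v_r$ in which each $v_{j+1}$ is the only cover of $v_j$.

Each of the conditions $k=0$ and $m=0$ characterizes rooted forests. Our main result, Theorem 3.1, is

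$$\nu^*-14kh\ \le\ \nu\ \le\ \nu^*\ \le\ \tau\ \le\ \nu^*+3kM,\tag{1.4}$$

where the first inequality requires $f_1,f_2$ to be integer-valued. Neither error term involves $n$, and neither can be improved by more than a constant factor.

For integer-valued functions, Theorem 3.5 gives an exact min-max formula for $\nu$ with at most $2^m$ pairs of weightings. Theorem 4.3 shows that the exponent $m$ is asymptotically optimal for every poset, up to a factor polynomial in $n$, once isolated elements may be added. In particular, a single fork can make exact certificates exponentially large, although (1.4) still holds with $k=1$.

Several ideas in the proofs come from other settings. Topological splitting was used for budgeted and colored matchings in [12] and [3]. Our splitting lemma combines the halving argument of Stromquist and Woodall [19] with digit-by-digit rounding as in [17]. The use of Doignon's theorem [6] for duality and for oracle algorithms follows [4] and [5]. Hiding a solution in a paving matroid is a standard device, and the closest use we know is by Doron-Arad, Kulik and Shachnai [7].

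Section 2 extends the Möbius transformation to all posets. Section 3 applies it to prove the min-max theorems, and Section 4 gives the lower bounds.

## 2. Möbius function on the fork forest

Let $\mathcal U$ be the set of forks. For $U\in\mathcal U$ put $R_U=\{v\mid\mathrm{cov}(v)=U\}$. These sets are pairwise disjoint antichains.

The *fork forest* $\tilde P$ is the following rooted forest on the disjoint union $\tilde V=V\cup\mathcal U$. If $v$ has exactly one cover, that cover is its parent. If $v\in R_U$, its parent is $U$. The forks and the maximal elements of $P$ are the roots. Let $T_e$ be the principal ideal of $e$ in $\tilde P$.

The Möbius function $\tilde\mu(u,e)$ of $\tilde P$ is $1$ if $u=e$, is $-1$ if $e$ is the parent of $u$, and is $0$ otherwise. Extend $x\in\mathbb R^V$ by zero on $\mathcal U$, and define its *transform* $y=\tilde\mu^{\top}x$. Explicitly,

$$y(e)=x(e)-\sum_{u\text{ child of }e}x(u),\qquad x(e)=y(T_e)\qquad(e\in\tilde V).\tag{2.1}$$

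For an ideal $I$ of $P$ put $\tilde I=I\cup\{U\in\mathcal U\mid U\cap I\ne\emptyset\}$.

**Theorem 2.1:** *The transform is a linear bijection from $\mathbb R^V$ onto the subspace*

$$\Omega=\{y\in\mathbb R^{\tilde V}\mid y(T_U)=0\ (U\in\mathcal U)\},$$

*which has codimension $k$. For each ideal $I$ of $P$,*

$$x(\max(I))=y(\tilde I).\tag{2.2}$$

*Moreover, $c\cdot x=\sum_{u\in V}w(u)y(u)$, where $w(u)=\sum\{c(v)\mid v\in V,\ u\in T_v\}$ lies in $[0,h]$.*

(Proof) The first and last assertions follow from (2.1). The set $\tilde I$ is an ideal of $\tilde P$, so it is the disjoint union of the sets $T_e$ over its maximal elements $e$. Hence $y(\tilde I)$ is the sum of $x(e)$ over these elements. Forks contribute zero. An element $v\in I$ has its parent in $\tilde I$ exactly when it has a cover in $I$. This gives (2.2). □

For $k=0$, equation (2.2) is Theorem 2.4 of [1].

We also need some facts about a single K-submodular function. They are essentially known [2, 16], and we include proofs. First,

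$$\chi_A+\chi_B=\chi_{A\vee B}+\chi_{A\sqcap B}.\tag{2.3}$$

Indeed, an element of $A\cap B$ lies in both antichains on the right. An element of $A-B$ lies only in $A\sqcap B$ if it belongs to $\mathrm{id}(B)$, and only in $A\vee B$ otherwise. By (2.3), adding a linear function $A\mapsto x(A)$ preserves (1.1).

Next, put $\omega(A)=|\mathrm{id}(A)|\,(2n-|\mathrm{id}(A)|)$, which increases with $|\mathrm{id}(A)|$. If $I=\mathrm{id}(A)$ and $J=\mathrm{id}(B)$ are incomparable, then

$$\omega(A)+\omega(B)-\omega(A\vee B)-\omega(A\sqcap B)\ge2|I-J|\,|J-I|\ge2.\tag{2.4}$$

A family of antichains is called a *chain* if their ideals are nested.

The *potential* $p$ of $a\in\mathbb R_+^V$ is defined from the top of $P$ downwards by

$$p(v)=a(v)+p^+(v),\qquad p^+(v)=\max\{p(u)\mid u\in\mathrm{cov}(v)\},$$

with $p^+(v)=0$ for maximal $v$. This is the inverse of Stanley's transfer map [18]. For $t\ge0$ let $A_t$ be the set of maximal elements of the ideal $\{v\mid p(v)>t\}$. Then

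$$v\in A_t\iff p^+(v)\le t<p(v).\tag{2.5}$$

The *canonical weighting* $\lambda_a$ assigns to $A\neq\emptyset$ the length of $\{t\ge0\mid A_t=A\}$. It has load $a$, its support is a chain, and it is integral if $a$ is. Put

$$\hat f(a)=f(\lambda_a)=\int_0^\infty f(A_t)\,dt.$$

**Lemma 2.2:** *The only weighting with load $a$ whose support is a chain is $\lambda_a$. If $f$ is K-submodular, then $\lambda_a$ has minimum cost among the weightings with load $a$.*

(Proof) Let $\lambda$ have load $a$ and be supported on a chain. Then $\sum_A\lambda(A)\chi_{\mathrm{id}(A)}$ satisfies the recursion for $p$. So it equals $p$, and $\lambda=\lambda_a$.

The weightings with load $a$ form a compact set. Among those of minimum cost, choose $\lambda$ minimizing $\omega(\lambda)$. Suppose that its support contains $A,B$ with incomparable ideals. Move a small weight from $A$ and $B$ to $A\vee B$ and $A\sqcap B$, discarding any weight on $\emptyset$. By (1.1), (2.3) and (2.4), this contradicts the choice of $\lambda$. □

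Call an ideal $I$ *tight* for $x$ and $f$ if $x(\max(I))=f(\max(I))$.

**Lemma 2.3:** *Let $f$ be K-submodular, and let $\emptyset=I_0\subset\dots\subset I_r$ be ideals that are tight for $x$. Suppose that $x(\max(I))\le f(\max(I))$ for every ideal $I$ comparable with all the $I_j$. Then $x\in\mathrm Q(f)$.*

(Proof) Put $g(A)=f(A)-x(A)$ and $I_{r+1}=V$. Suppose that $g$ takes a negative value. Let $j\ge1$ be least such that some $A$ has $g(A)<0$ and $\mathrm{id}(A)\subseteq I_j$. Choose such an $A$ with $\mathrm{id}(A)$ maximal.

For $C=\max(I_{j-1})$ we have $g(C)=0$, and $g(A\sqcap C)\ge0$ by the choice of $j$. Hence $g(A\vee C)<0$. Maximality now gives $I_{j-1}\subseteq\mathrm{id}(A)\subseteq I_j$, contrary to the hypothesis. □

## 3. Applications

In this section $P$ is any finite poset, $f_1,f_2$ are K-submodular, and $c\in\mathbb Z_+^V$.

### 3.1. Intersection with additive error

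**Theorem 3.1:**

(i) *We have $\nu^*\le\tau\le\nu^*+3kM$.*

(ii) *If $f_1,f_2$ are integer-valued, then $\nu^*-14kh\le\nu\le\nu^*$.*

For (ii) we need a splitting lemma. It rests on the theorem of Hobby and Rice [14]: for any $d$ integrable functions on an interval, some $\pm1$-valued step function with at most $d$ sign changes is orthogonal to all of them.

**Lemma 3.2:** *Let $J\subset\mathbb R$ be a union of finitely many disjoint bounded open intervals, and let $\alpha:J\to[0,1]$ be constant on each. Let $g_1,\dots,g_d$ be bounded measurable functions on $J$. Then there is a step function $\psi:J\to\{0,1\}$, with at most $2d$ jumps in $J$ altogether, such that*

$$\int_J\psi g_j=\int_J\alpha g_j\qquad(j=1,\dots,d).\tag{3.1}$$

(Proof) Call a step function $\psi$ on $J$ *$\delta$-good* if it satisfies (3.1), takes values in $\delta\mathbb Z\cap[0,1]$, and has at most $2d$ jumps, each of size $\delta$. Suppose first that the values of $\alpha$ are multiples of $2^{-r}$. Then $\alpha$ is $2^{-r}$-good. It suffices to turn a $\delta$-good $\psi$ into a $2\delta$-good function, for $\delta=2^{-r},\dots,1/2$.

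Let $O$ be the set where $\psi/\delta$ is odd. Apply the Hobby–Rice theorem to the functions $g_j\chi_O$ on an interval containing $J$, and let $\sigma$ be the resulting sign function. Both functions $\psi^\pm=\psi\pm\delta\sigma\chi_O$ satisfy (3.1) and take values in $2\delta\mathbb Z\cap[0,1]$.

At a jump of $\psi$, exactly one side lies in $O$. So exactly one of $\psi^\pm$ jumps there, and it jumps by $2\delta$. Every other jump of $\psi^\pm$ is at a sign change of $\sigma$ and also has size $2\delta$. Together, $\psi^+$ and $\psi^-$ therefore have at most $2d+2d$ jumps, and one of them is $2\delta$-good.

For general $\alpha$, approximate its values by dyadic numbers. Pass to a subsequence of the resulting $0/1$ functions along which the number of jumps and the initial value are fixed on each interval, and the jump positions converge. The limit has the required properties. □

(Proof of Theorem 3.1 (i)) Let $a_1,a_2$ be the loads of an optimal pair in (1.3). By Lemma 2.2, $\nu^*=\hat f_1(a_1)+\hat f_2(a_2)$.

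*Step 1: making the sum of the potentials integral.* Let $p_2$ be the potential of $a_2$. Define $p_1$ from the top downwards by

$$s(v)=p_1^+(v)+p_2^+(v),\qquad p_1(v)=a_1(v)+p_1^+(v)+\lceil s(v)\rceil-s(v).$$

Then

$$p_1(v)+p_2(v)=c(v)+\lceil s(v)\rceil\in\mathbb Z.\tag{3.2}$$

Consequently $s(v)$ is an integer whenever $|\mathrm{cov}(v)|\le1$. Also, $p_1^+$ and $p_2^+$ are constant on each $R_U$. Thus $p_1$ is the potential of $a_1'=a_1+\sum_U\delta_U\chi_{R_U}$ for some $\delta_U\in[0,1)$. Since each $R_U$ is an antichain, Lemma 2.2 gives $\hat f_1(a_1')\le\hat f_1(a_1)+kM$.

*Step 2: sampling.* Let $A_t^i$ be the antichains given by $p_i$. For $\theta\in(0,1)$ form two integral weightings. The first takes one copy of $A_t^1$ for each $t\in\theta+\mathbb Z_+$. The second takes one copy of $A_t^2$ for each $t\in1-\theta+\mathbb Z_+$. Their total cost, averaged over $\theta$, is $\hat f_1(a_1')+\hat f_2(a_2)$. Fix $\theta$ with cost at most $\nu^*+kM$ such that no $p_1(v)-\theta$ and no $p_2(v)+\theta$ is an integer.

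Put $\beta(s_1,s_2)=\lceil s_1-\theta\rceil+\lceil s_2-1+\theta\rceil$. By (2.5), the total load at $v$ is

$$\beta(p_1(v),p_2(v))-\beta(p_1^+(v),p_2^+(v)).$$

For these arguments, $\beta(s_1,s_2)$ is an integer at distance less than $1$ from $s_1+s_2$. By (3.2) the first term is $c(v)+\lceil s(v)\rceil$. The second is $\lfloor s(v)\rfloor$ or $\lceil s(v)\rceil$, and it is constant on each $R_U$. So the total load is $c+\sum_U\varepsilon_U\chi_{R_U}$ with $\varepsilon_U\in\{0,1\}$.

*Step 3: removing the excess.* Treat the forks with $\varepsilon_U=1$ one at a time. First replace both weightings by the canonical ones with the same loads. This keeps them integral and does not increase the cost.

Let $A_i$ be the highest antichain that meets $R_U$ in the $i$th support, or $\emptyset$ if there is none. The ideal $\mathrm{id}(A_i)$ misses $U$. So every element of $R_U$ that occurs in the $i$th support is maximal in $\mathrm{id}(A_i)$ and belongs to $A_i$. It follows that $R_U\subseteq A_1\cup A_2$.

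Replace one copy of $A_1$ by $A_1-R_U$, and one copy of $A_2$ by $A_2-(R_U-A_1)$. The total load decreases by $\chi_{R_U}$, and the cost increases by at most $2M$. After at most $k$ such operations, the load is $c$ and the cost is at most $\nu^*+3kM$. □

(Proof of Theorem 3.1 (ii)) The polyhedron $\mathrm Q(f_1)\cap\mathrm Q(f_2)$ is nonempty and pointed. Let $x^*$ be an optimal vertex and $y^*$ its transform. If $y^*$ is integral, then so is $x^*$. We may therefore assume that $y^*$ is not integral.

*Step 1: two tight chains.* Choose a vector $c'$ in the normal cone at $x^*$ that lies in no proper subspace spanned by $0/1$ vectors. By Lemma 2.2, the dual problem for $c'$ has an optimal solution supported on two chains. Their characteristic vectors have $c'$ in their span, so they span $\mathbb R^V$. By complementary slackness we obtain ideals

$$\emptyset=I^i_0\subset\dots\subset I^i_{r_i}\qquad(i=1,2),$$

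tight for $x^*$ and $f_i$, such that the vectors $\chi_{\max(I^i_j)}$ span $\mathbb R^V$.

*Step 2: a graph with few cycles.* Call the sets $\tilde I^i_j-\tilde I^i_{j-1}$ the *blocks of side $i$*. Form a directed multigraph with one node for each block of each side, and one further node $\rho$. Each $e\in\tilde V$ is an arc from its block of side 1 to its block of side 2. If $e$ lies in no block of a side, $\rho$ is used for that end.

A circulation sums to zero on every block. If it also lies in $\Omega$, then by (2.2) it is the transform of a vector orthogonal to all $\chi_{\max(I^i_j)}$, and so it is zero. Hence the cycle space has dimension at most $k$.

Let $G$ be the subgraph formed by the *fractional* arcs, those with $y^*(e)\notin\mathbb Z$, and their ends. By tightness and (2.2), $y^*$ has an integral sum on each block. Its net outflow is therefore integral at every node other than $\rho$, and hence at $\rho$ too. So $G$ has minimum degree at least two, where loops count twice. In particular $k\ge1$.

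Mark the nodes of $G$ of degree at least three, and mark $\rho$ if it lies in $G$. Then mark one node in each component that still has no marked node. Ignoring directions, the arcs of $G$ split into *threads*: paths, possibly closed, with marked ends and unmarked interior nodes.

Suppose that a component has $s$ marked nodes, $t$ threads and a cycle space of dimension $\kappa$. Then $t=s+\kappa-1$. At most one of its marked nodes has degree two, so $2t\ge3s-1$. These relations give $t\le3\kappa-2$. Hence $G$ has at most $3k-2$ threads.

*Step 3: moving along the threads.* Write a thread as $e_0,E_1,e_1,\dots,E_l,e_l$, omitting its end nodes. The block $E_j$ contains exactly two fractional arcs, $e_{j-1}$ and $e_j$. So for some $\alpha\in(0,1)$, depending on the thread, the fractional part of $y^*(e_j)$ is $\alpha$ for even $j$ and $1-\alpha$ for odd $j$.

Give each thread its own open interval of length $l$, and assign its consecutive unit subintervals to $E_1,\dots,E_l$. Let $J$ be the disjoint union of these intervals. For a step function $\psi:J\to[0,1]$, let $t_E$ be its integral over the unit interval of $E$.

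Define $y^1,y^2\in\mathbb R^{\tilde V}$ as follows. If the fractional arc $e_j$ lies in an unmarked block $E$ of side $i$, put

$$y^i(e_j)=\lfloor y^*(e_j)\rfloor+\begin{cases}t_E&(j\text{ even}),\\1-t_E&(j\text{ odd}).\end{cases}\tag{3.3}$$

In all other cases put $y^i(e)=y^*(e)$. The choice $\psi=\alpha$ gives $y^1=y^2=y^*$.

Consider the $2k+1$ quantities

$$y^1(T_U),\quad y^2(T_U)\quad(U\in\mathcal U),\qquad\sum_{v\in V}w(v)y^1(v).$$

Each is a constant plus the integral of $\psi$ against a fixed step function. By Lemma 3.2, there is a $0/1$ function $\psi$ with at most $4k+2$ jumps that gives them the same values as $\alpha$ does. Fix this $\psi$. By Theorem 2.1, $y^i$ is the transform of some $x^i\in\mathbb R^V$, and $c\cdot x^1=\nu^*$.

**Claim:** $x^i\in\mathrm Q(f_i)$ for $i=1,2$.

(Proof of Claim) The vectors $y^i$ and $y^*$ have the same sum on each block of side $i$, and they agree outside these blocks. So every $I^i_j$ is tight for $x^i$.

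Let $I$ be an ideal comparable with all $I^i_j$. Then $\tilde I$ splits at most one block of side $i$. We have $y^i(\tilde I)=y^*(\tilde I)$ unless that block is an unmarked node of $G$ and $\tilde I$ contains exactly one of its fractional arcs, say $e$. In that case $y^i(\tilde I-\{e\})=y^*(\tilde I-\{e\})$ is an integer, and $y^i(e)\le\lceil y^*(e)\rceil$. In both cases

$$x^i(\max(I))=y^i(\tilde I)\le\lceil y^*(\tilde I)\rceil\le f_i(\max(I)).$$

Lemma 2.3 proves the claim. □

*Step 4: a common integral point.* For $v\in V$ put

$$y'(v)=\lfloor\min\{y^1(v),y^2(v)\}\rfloor,\qquad x'(v)=y'(T_v).$$

This is well defined because $T_v\subseteq V$. The vector $x'$ is integral, and $x'\le x^1$ and $x'\le x^2$. Hence $x'\in\mathrm Q(f_1)\cap\mathrm Q(f_2)$.

For $v\in V$ we have $0\le y^1(v)-y'(v)\le1$, and the difference is zero if $v$ is not fractional. It is also zero if $v=e_j$ with $0<j<l$ and $\psi$ has no jump inside the interval of length two belonging to $E_j$ and $E_{j+1}$. Indeed, these two blocks are on opposite sides, and $t_{E_j}=t_{E_{j+1}}\in\{0,1\}$.

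There remain at most two arcs per thread and two per jump, that is, at most $2(3k-2)+2(4k+2)=14k$ arcs. Therefore

$$\nu^*-c\cdot x'=\sum_{v\in V}w(v)\bigl(y^1(v)-y'(v)\bigr)\le14kh.\qquad\square$$

For $X\subseteq V$, define its *layers* by $X_1=\max(X)$, $X_2=\max(X-X_1)$, and so on.

**Corollary 3.3:** *For every finite poset and all K-submodular $f_1,f_2$,*

$$0\le\min_{X\subseteq V}\sum_{j\ge1}\bigl(f_1(X_j)+f_2((V-X)_j)\bigr)-\max\{x(V)\mid x\in\mathrm Q(f_1)\cap\mathrm Q(f_2)\}\le3kM.$$

*In particular, the minimum equals the maximum on a rooted forest.*

(Proof) The layers of $X$ form a chain of antichains, so $\hat f(\chi_X)=\sum_jf(X_j)$. By Lemma 2.2, the minimum is $\tau$ for $c=\mathbf 1$. Apply Theorem 3.1 (i). □

**Remark 3.4:** Theorem 3.2 of the discussion paper [1] states the equality for rooted forests with $X\cap V_j$ and $V_j-X$ in place of $X_j$ and $(V-X)_j$. In that form it is false.

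Let $V=\{a,b,d\}$ with the single relation $a\prec b$. Writing $[\cdot]$ for the indicator of a statement, put

$$f_1(A)=[A\ne\emptyset]+[b\in A],\qquad f_2(A)=2|A-\{b\}|.$$

The function $[A\ne\emptyset]$ is K-submodular on every poset, so both functions are submodular on this forest. Every feasible $x$ has $x(V)\le f_1(\{a,d\})+f_2(\{b\})=1$. However, each of $V_1=\{b,d\}$ and $V_2=\{a\}$ contributes at least $1$ to the sum in [1], for every $X$. □

### 3.2. Exact intersection

Let $N$ be the set of elements whose up-sets are not chains, so that $|N|=m$. It is an ideal, and $F=V-N$ induces a nonempty rooted forest.

A *relaxed pair* is a pair $(\lambda_1,\lambda_2)$ of integral weightings whose total load $\ell$ agrees with $c$ on $F$. We associate with it the affine function

$$L(z)=f_1(\lambda_1)+f_2(\lambda_2)+\sum_{v\in N}(c(v)-\ell(v))z(v)\qquad(z\in\mathbb R^N).$$

Every $x\in\mathrm Q(f_1)\cap\mathrm Q(f_2)$ satisfies $c\cdot x\le L(x|_N)$.

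We use Doignon's theorem [6]: if finitely many convex sets in $\mathbb R^m$ have no common integral point, then some $2^m$ or fewer of them have none.

**Theorem 3.5:** *If $f_1,f_2$ are integer-valued, then*

$$\nu=\min_{\mathcal L}\ \sup_{z\in\mathbb Z^N}\ \min_{L\in\mathcal L}L(z),\tag{3.4}$$

*where $\mathcal L$ ranges over the nonempty families of at most $2^m$ relaxed pairs. The minimum is attained by weightings supported on chains.*

For $m=0$, equation (3.4) reads $\nu=\tau$.

(Proof) The inequality $\le$ follows from $c\cdot x\le L(x|_N)$. For the converse, we construct a finite family of relaxed pairs such that each $z\in\mathbb Z^N$ has $L(z)\le\nu$ for some member.

Suppose first that $z(B)\le f_i(B)$ for $i=1,2$ and all antichains $B\subseteq N$. For antichains $A\subseteq F$ define

$$g_i(A)=\min\{f_i(B)-z(B\cap N)\mid B\in\mathcal A(P),\ B\cap F=A\}.$$

Then $g_i(\emptyset)=0$. Since $F$ is closed upwards, the map $B\mapsto B\cap F$ commutes with $\vee$ and $\sqcap$. Applying (1.1) to minimizers shows that $g_i$ is K-submodular on $F$. Moreover, $(z,x_F)\in\mathrm Q(f_i)$ if and only if $x_F\in\mathrm Q(g_i)$.

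Apply Theorem 3.1 with $k=0$ to $g_1,g_2$. It gives an integral point $x_F$ and a pair of integral weightings, both optimal for the linear program on $F$. Move the weight of each $A$ to a corresponding minimizer $B$. The result is a relaxed pair with $L(z)=c\cdot(z,x_F)\le\nu$. All its antichains meet $F$, and there are only finitely many relaxed pairs with this property.

Suppose next that $z(B)\ge f_i(B)+1$ for some $i$ and some antichain $B\subseteq N$. Take an optimal integral dual solution, of cost $\tau$, and add $\tau-\nu$ copies of $B$ to $\lambda_i$. This relaxed pair has

$$L(z)=\tau-(\tau-\nu)(z(B)-f_i(B))\le\nu.$$

One such pair for each $(i,B)$ suffices.

The finitely many convex sets $\{z\mid L(z)>\nu\}$ thus have no common integral point. Doignon's theorem supplies $\mathcal L$. Finally, passing to canonical weightings preserves the loads and does not increase the costs. □

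**Proposition 3.6:** *Let $f_1,f_2$ be integer-valued, and let an integer $W\ge2$ bounding $c$, $|f_1|$ and $|f_2|$ be given. Then $\nu$ can be computed deterministically with $2^m\,\mathrm{poly}(n,\log W)$ evaluations of $f_1,f_2$. Only evaluations are counted, not running time.*

(Proof) Some integral optimum $x$ is coordinatewise maximal. Each element then lies in an antichain $A$ with $x(A)=f_i(A)$ for some $i$. Since $x\le W\mathbf 1$, this gives $x\in[-nW,W]^V$.

For an integer $\gamma$, let $K_\gamma$ be the projection to $\mathbb R^N$ of

$$\{x\in\mathrm Q(f_1)\cap\mathrm Q(f_2)\cap[-nW,W]^V\mid c\cdot x\ge\gamma\}.$$

By the first case in the preceding proof, $\nu\ge\gamma$ if and only if $K_\gamma$ contains an integral point. By binary search, it suffices to decide this.

The dual greedy algorithm optimizes over $\mathrm Q(f_i)$ in polynomial time [16]. Optimization and separation are polynomially equivalent for well-described rational polyhedra [13, Theorem 6.4.9]. So, with polynomially many evaluations, we can separate over each $\mathrm Q(f_i)$, hence optimize over $K_\gamma$, and hence separate over $K_\gamma$.

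Maintain a set $Z\supseteq K_\gamma\cap\mathbb Z^N$, starting with $\mathbb Z^N\cap[-nW,W]^N$. While $Z\neq\emptyset$, consider its subsets with more than $(1-2^{-m})|Z|$ points. Any $2^m$ of them intersect. By Doignon's theorem, some integral $z$ lies in all their convex hulls. If $z\in K_\gamma$, stop. Otherwise intersect $Z$ with a halfspace that contains $K_\gamma$ and misses $z$. At most $(1-2^{-m})|Z|$ points remain. The process ends within $O(1+2^mm\log(nW))$ rounds. □

## 4. Lower bounds

**Proposition 4.1:** *For every odd $k$ there is an instance with $k$ forks, integer-valued K-submodular functions, $c=\mathbf 1$, $h=2$ and $M=3$, in which both $\nu^*-\nu$ and $\tau-\nu^*$ are at least $(k+1)/4$.*

(Proof) Order $\{1,\dots,5\}$ by $1\prec3$, $1\prec4$ and $2\prec4$. Put

$$f_1(A)=[A\ne\emptyset]+|A\cap\{5\}|,\qquad f_2(A)=[A\ne\emptyset]+|A\cap\{2,3\}|.$$

The antichains with more than two elements are $125$, $235$ and $345$. Both functions are at least $2$ on these, so $\frac12\mathbf 1$ is feasible. Let $\lambda_1$ be $\frac12$ on $12,23,34$, and let $\lambda_2$ be $\frac12$ on $45,15$. This pair has load $\mathbf 1$ and cost $5/2$. Thus $\nu^*=5/2$, $\nu\le2$ and $\tau\ge3$.

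Now stack $r$ copies, each entirely below the next, and use the same functions on every copy. Each resulting function is $[A\ne\emptyset]$ plus a linear function, so it is K-submodular. Every antichain lies in one copy, so both gaps are at least $r/2$. The forks are the $r$ copies of $34$ and the $r-1$ upper copies of $125$. Hence $k=2r-1$. □

Scaling $c$ by a positive integer scales both $h$ and $\nu^*-\nu$. Scaling $f_1,f_2$ scales both $M$ and $\tau-\nu^*$. So the errors $kh$ and $kM$ in Theorem 3.1 have the right order.

We turn to Theorem 3.5. Let $P'$ be obtained from $P$ by adding a set $D$ of isolated elements, and put $V'=V\cup D$. For a linear extension $\pi$ of $P$ and a nonmaximal $u\in V$, let $s_\pi(u)$ be the first cover of $u$ in $\pi$. For $x\in\mathbb R^{V'}$ define

$$y^\pi(v)=x(v)-\sum_{u:\,s_\pi(u)=v}x(u)\qquad(v\in V').\tag{4.1}$$

This is the Möbius transform for the forest with parent map $s_\pi$, and it is a bijection of $\mathbb Z^{V'}$. Whenever $I\subseteq V'$ meets $V$ in an initial segment of $\pi$, we have $y^\pi(I)=x(\max(I))$.

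For a submodular $g:2^E\to\mathbb Z$ with $g(\emptyset)=0$, write $\mathrm B(g)$ for its base polytope $\{y\mid y(X)\le g(X)\ (X\subseteq E),\ y(E)=g(E)\}$.

**Lemma 4.2:** *Partition $V'$ into parts, each containing at most one element of $V$. On each part $E$ let $g_E$ be an integer-valued submodular function with $g_E(\emptyset)=0$ and $|g_E|\le W$, where $W$ is a positive integer. Then there are an integer-valued K-submodular function*

$$f(A)=\sum_Eg_E(\mathrm{id}(A)\cap E)+f_0(A)\tag{4.2}$$

*on $\mathcal A(P')$, a vector $a\in\mathbb Z_+^{V'}$ and an integer $\gamma$ such that $a\cdot x\le\gamma$ on $\mathrm Q(f)$ and*

$$\{x\in\mathrm Q(f)\mid a\cdot x=\gamma\}=\{x\mid y^\pi|_E\in\mathrm B(g_E)\text{ for all }E\}.\tag{4.3}$$

*Given $\pi$, the partition and $W$, the data $f_0$ and $a$ are independent of the $g_E$, and $\gamma$ depends only on the values $g_E(E)$. All numbers are polynomially bounded in $|V'|$ and $W$.*

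(Proof) Using the inverse of (4.1), choose $\xi\in\mathbb Z^V$ with $\xi(\max(I))=\omega(\max(I))$ for all initial segments $I$ of $\pi$. Its entries are $O(n^2)$. Put

$$f_0(A)=2|V'|W\bigl(\omega(A\cap V)-\xi(A\cap V)\bigr).$$

The operations $\vee,\wedge,\sqcap$ act separately on $V$ and on $D$. If $A\cap V$ and $B\cap V$ generate comparable ideals, then $A\sqcap B=A\wedge B$, and both terms of (4.2) satisfy (1.1). Otherwise the first term violates (1.1) by at most $4|V'|W$, and $f_0$ makes up for this by (2.4). So $f$ is K-submodular.

List the parts as $E_1,\dots,E_r$ in an order compatible with $\pi$, and put $I_j=E_1\cup\dots\cup E_j$. Set $a=\sum_j\chi_{\max(I_j)}$ and $\gamma=\sum_jf(\max(I_j))$. The left side of (4.3) is the face on which every $I_j$ is tight.

The ideals comparable with all $I_j$ are the sets $I_{j-1}\cup X$ with $X\subseteq E_j$, and $f_0$ vanishes on their antichains. Tightness of all $I_j$ therefore means $y^\pi(E_j)=g_{E_j}(E_j)$ for all $j$. Given this, the constraint for $I_{j-1}\cup X$ reads $y^\pi(X)\le g_{E_j}(X)$. Lemma 2.3 now gives (4.3). □

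Put $\sigma(m)=2^{\,m-2\sqrt{m\log_2(m+1)}}$.

**Theorem 4.3:** *Let $P$ be any poset with $m\ge1$, and let $P'$ be obtained by adding $3n$ isolated elements. On $P'$ there are a vector $c\in\mathbb Z_+^{V'}$ and integer-valued K-submodular functions $f_1$, $f_2$ and $f_2^Y$ $(Y\in\mathcal S)$, all polynomially bounded in $n$, such that:*

(i) *$|\mathcal S|\ge\sigma(m)$.*

(ii) *For each antichain $A$, at most one $Y$ has $f_2^Y(A)\ne f_2(A)$.*

(iii) *Replacing $f_2$ by any $f_2^Y$ strictly increases $\nu$.*

(Proof) *Step 1: two linear extensions.* The left-to-right and right-to-left postorders of the forest $F$ are linear extensions that order every incomparable pair oppositely. Precede both by the same linear extension of $N$. Call the results $\pi_1,\pi_2$, and write $s_i,y^i$ for $s_{\pi_i},y^{\pi_i}$.

A nonmaximal element of $F$ has just one cover, and an element of $N-\max(N)$ has a cover in $N$. In both cases $s_1$ and $s_2$ agree. An element $b\in\max(N)$ has all its covers in $F$. It has at least two, since otherwise its up-set would be a chain. Hence $s_1(b)\ne s_2(b)$.

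It follows that $y^1$ and $y^2$ agree on $N$; call their common restriction $y$. For $u\in N$, let $b(u)$ be the element of $\max(N)$ reached from $u$ by applying $s_1$ zero or more times. Then $x(b)=\sum_{u:\,b(u)=b}y(u)$ for $b\in\max(N)$.

*Step 2: the family $\mathcal S$.* Put $q=\lfloor\sqrt{m/\log_2(m+1)}\rfloor+1\ge2$, and color $F$ with $q$ colors. Let $\mathbf e(v)\in\mathbb Z^q$ be the unit vector of the color of $v$. For $u\in N$ put $d_u=\mathbf e(s_1(b(u)))-\mathbf e(s_2(b(u)))$. By (4.1) and Step 1,

$$\sum_{v\in F}(y^2(v)-y^1(v))\,\mathbf e(v)=\sum_{u\in N}y(u)d_u.\tag{4.4}$$

Under a uniformly random coloring, $d_u\ne0$ with probability $1-1/q$. Fix a coloring for which $N'=\{u\mid d_u\ne0\}$ has size $m'\ge m-m/q>0$.

As $Y$ ranges over the subsets of $N'$, each coordinate of $\sum_{u\in Y}d_u$ takes at most $m+1$ values, and the coordinates sum to zero. Choose a most frequent value $t$, and put

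$$\mathcal S=\Bigl\{Y\subseteq N'\Bigm|\sum_{u\in Y}d_u=t\Bigr\}.$$

Then $|\mathcal S|\ge2^{m-m/q}/(m+1)^{q-1}\ge\sigma(m)$, which is (i). Since $d_u\ne0$ on $N'$, distinct members of $\mathcal S$ differ in at least two elements.

*Step 3: the functions.* Let $D=\{v^0,v^1,v^2\mid v\in V\}$ and $W=2m$. A *sum part with total $\beta$*, where $|\beta|\le W$, is a part $E$ with $g_E(E)=\beta$ and $g_E(X)=W$ for $\emptyset\ne X\subsetneq E$. This function is submodular. Its base polytope contains every vector with sum $\beta$ and $\ell_1$-norm at most $W$.

For $\pi_1$, use the sum parts $\{v,v^1\}$ and $\{v^0,v^2\}$ $(v\in V)$, all with total zero. For $\pi_2$, use the following parts:

- the sum parts $\{v,v^0\}$ $(v\in V)$, with total zero;
- the sum parts $\{v^1\}$ and $\{v^2\}$ $(v\in N-N')$, with total zero;
- for each color $j$ that occurs, the sum part $\{v^1,v^2\mid v\in F\text{ has color }j\}$, with total $t_j$;
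- the part $H=\{v^1,v^2\mid v\in N'\}$.

To define $g_H$, put $H_Y=\{v^2\mid v\in Y\}\cup\{v^1\mid v\in N'-Y\}$ and

$$r(X)=\min\{|X|,m'\}-[X=H_Y\text{ for some }Y\in\mathcal S],\qquad g_H(X)=r(X)-|X\cap H_\emptyset|.$$

The sets $H_Y$ $(Y\in\mathcal S)$ have size $m'$, and any two differ in at least four elements. So $r$ is the rank function of the sparse paving matroid whose bases are all the other $m'$-subsets of $H$. The integral points of $\mathrm B(g_H)$ are the vectors $\chi_B-\chi_{H_\emptyset}$ for these bases $B$.

Lemma 4.2 gives $f_i,a_i,\gamma_i$ for $i=1,2$. Define $f_2^Y$ in the same way as $f_2$, with $\mathcal S-\{Y\}$ in place of $\mathcal S$ in the definition of $r$. This changes neither $a_2$ nor $\gamma_2$. By (4.2),

$$f_2^Y(A)-f_2(A)=[\mathrm{id}(A)\cap H=H_Y],$$

which proves (ii).

*Step 4: the optima.* Put $c=a_1+a_2$ and $\gamma=\gamma_1+\gamma_2$. In every instance $\nu\le\gamma$, with equality exactly when an integral $x$ lies in both faces (4.3).

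For such an $x$, the parts $\{v,v^1\}$, $\{v^0,v^2\}$ and $\{v,v^0\}$ force

$$x(v^1)=-y^1(v),\qquad x(v^2)=-x(v^0)=y^2(v).\tag{4.5}$$

The singleton parts force $y=0$ on $N-N'$. The part $H$ then forces $y=\chi_Y$ for some $Y\subseteq N'$ such that $H_Y$ is a base. By (4.4), the color parts force $Y\in\mathcal S$. For $f_2$ these requirements are incompatible, so $\nu<\gamma$.

For $f_2^Y$, choose $x$ on $N$ so that $y=\chi_Y$, put $x=0$ on $F$, and extend by (4.5). This vector is integral, and it satisfies the condition on $H$ and all the sum equations. Moreover,

$$\sum_{v\in F}|y^i(v)|=\sum_{b\in\max(N)}x(b)=|Y|\le m,$$

so the norm bound $W$ holds on every sum part. Hence $\nu=\gamma$, which proves (iii). □

Say that a set of antichains *certifies* the optimum of $(f_1,f_2)$ if no pair of integer-valued K-submodular functions that agrees with $(f_1,f_2)$ on this set has a larger $\nu$. By Theorem 3.5, $2n\cdot2^m$ antichains always suffice on a poset with $n$ elements. In the instance of Theorem 4.3, at least $\sigma(m)$ are necessary. Consequently every optimal family in (3.4) for that instance has at least $\sigma(m)/(8n)$ members.

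Adding isolated elements changes neither $m$ nor $k$. If $P$ consists of $m$ minimal elements below two common maximal elements, then $k=1$. So $m$ cannot be replaced by any function of $k$ in Theorem 3.5.

**Corollary 4.4:** *Let $\mathcal P$ be a class of finite posets that is closed under adding isolated elements. Consider integer-valued K-submodular functions and nonnegative integer weights, bounded in absolute value by $W$. Then $\nu$ can be computed on $\mathcal P$ deterministically with $\mathrm{poly}(n,\log W)$ evaluations if and only if $m=O(\log n)$ throughout $\mathcal P$.*

(Proof) Sufficiency is Proposition 3.6. Conversely, on the instance $(f_1,f_2)$ of Theorem 4.3, a correct algorithm must distinguish $f_2$ from every $f_2^Y$. It therefore makes at least $\sigma(m)$ evaluations. The instance has $4n$ elements and polynomially bounded numbers, so $\sigma(m)\le\mathrm{poly}(n)$. This gives $m=O(\log n)$. □
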